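\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{The Power of Comparisons: A Short Proof by Volume Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reliable learner may abstain, but may never give a wrong label. Hopkins, Kane, and Lovett proved that, under weak concentration and anti-concentration assumptions, linear classifiers in $\R^d$ can be learned reliably with abstention rate $\eps$ from $\tilde O(d\log^2(1/\eps))$ label and comparison queries. We give a short, elementary proof of their theorem. It rests on one observation: if points of the same label are sorted by distance from the classifier, then each point that cannot be inferred from its predecessors doubles the volume of the zonotope spanned by the consecutive differences. The proof needs no margin bound, no net over hyperplanes, and no reduction to learning a finite sample. It also improves the sample complexity, query complexity, and average inference dimension by logarithmic factors.
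\end{abstract}

\section{Introduction}

Active learning aims to save labeling effort by letting the learner choose which examples to ask about. For linear separators, labels alone offer no saving in the worst case \cite{Dasgupta}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} therefore allowed the learner to \emph{compare} two examples. They showed that comparisons give an exponential saving in the plane, but that some assumption on the data is necessary from dimension three onward.

Hopkins, Kane, and Lovett (HKL) \cite{HKL} proved that a very mild assumption is enough: the distribution should put little mass far from the origin, and little mass near any hyperplane. Their learner also never makes a mistake. This is the main theorem of their paper, and our purpose is to give a simpler proof of it.

\subsection{Background and Related Work}

\subsubsection{RPU-learning}
In the Reliable and Probably Useful (RPU) model of Rivest and Sloan \cite{RS}, the learner outputs a classifier that may answer ``$\perp$'' in place of a label. Every label it does give must be correct, on every run. In addition, with probability at least $1-\delta$, the set on which it answers $\perp$ must have mass at most $\eps$ under the data distribution.

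A \emph{passive} learner receives an i.i.d.\ sample together with the answers to all queries on it, and its cost is the sample size $n(\eps,\delta)$. A \emph{pool-based} active learner receives an unlabeled i.i.d.\ sample, and its cost is the number $q(\eps,\delta)$ of queries it makes on that sample.

\subsubsection{Earlier Proofs}
The proof of HKL has four parts. It starts from a theorem of KLMZ \cite[Theorem 4.7]{KLMZ}, which says that in a large set with good normalized margin, some label can be inferred from queries on the other points. Second, a net over hyperplanes and a case analysis show that a random sample has good margin for every hyperplane, once its nearest and farthest thirds are discarded. Third, a union bound over subsets makes the finite-sample algorithm of KLMZ applicable. Finally, runs of that algorithm on $n$ and $n+1$ points are compared in order to pass from the sample to the distribution.

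We know of no other proof of the theorem. Its extension to noisy queries \cite{noise} uses HKL's structural bound as a black box. Distribution-free results in high dimension \cite{KLMgen,point,KPSV} use queries that labels and comparisons on a sample do not provide.

\subsection{Our Results}

\subsubsection{Notation}
Let $H_d$ be the class of affine functions $h=\langle v,\cdot\rangle+b$ on $\R^d$. For a hidden $h\in H_d$, a label query returns $\sgn h(x)$ and a comparison query returns $\sgn(h(x)-h(y))$. Signs lie in $\{-,0,+\}$. The proofs apply equally if $0$ is counted as $+$. Logarithms are base $2$, we take $\eps,\delta\in(0,1/2]$, and the implied constants in our bounds are absolute.

We give a name to the hypothesis of HKL.

\begin{definition}\label{def:regular}
Let $c\ge2$. A distribution $D$ on $\R^d$ is \emph{$c$-regular} if there are $c_1,c_2>0$ with $c_1c_2\le c$, and an invertible affine image $D'$ of $D$, such that for all $\alpha>0$:
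\begin{enumerate}
\item $\Pr_{x\sim D'}[\|x\|>d\alpha]\le c_1/\alpha$;
\item $\Pr_{x\sim D'}[|\langle v,x\rangle+b|\le\alpha]\le c_2\alpha$ for every unit vector $v$ and every $b\in\R$.
\end{enumerate}
\end{definition}

For example, log-concave distributions are $O(1)$-regular \cite{HKL}. Our learners are given $d,c,\eps,\delta$, but neither $D$ nor the affine map.

\subsubsection{RPU-Learning}
The following is HKL's main theorem \cite[Theorems 1.8 and 4.11]{HKL}, with slightly better bounds.

\begin{theorem}\label{thm:main}
Let $D$ be $c$-regular. With label and comparison queries, $H_d$ is passively RPU-learnable over $D$ with sample complexity
\[
n(\eps,\delta)=O\!\left(\frac{d\log(cd/\eps)\log(1/\delta)}{\eps}\right),
\]
and actively RPU-learnable from a pool of polynomial size with query complexity
\[
q(\eps,\delta)=O\!\left(d\log\frac{cd}{\eps}\,\log\frac1{\eps\delta}\right).
\]
\end{theorem}

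The only outside result in the proof is Fredman's sorting bound (Fact~\ref{fact:sort}), and it serves only to save a factor $O(\log(d\log(c/\eps)))$ in $q$. With merge sort in its place, the learner runs in polynomial time and still achieves HKL's bound $\tilde O(d\log(1/\delta)\log^2(1/\eps))$.

The structural theorem of HKL \cite[Theorem 4.10]{HKL} bounds their \emph{average inference dimension}, which is the probability that no point of a sample can be inferred from the others. We do not need it for Theorem~\ref{thm:main}, but it follows from the same lemma.

\begin{theorem}\label{thm:aid}
There is an absolute constant $C$ such that, if $D$ is $c$-regular and $n\ge Cd\log(cd)$, then $(D,\R^d,H_d)$ has average inference dimension $g(n)\le 2^{-\Omega(n^2/d)}$.
\end{theorem}

Their application to point location follows as well (Corollary~\ref{cor:point}). Table~\ref{table} compares the bounds.

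\begin{table}[ht]
\centering
\caption{Upper bounds for constant $c$ and $\delta$. Constant factors are omitted.}\label{table}
\smallskip
\begin{tabular}{lll}
\toprule
 & HKL \cite{HKL} & This paper\\
\midrule
Passive samples & $d\log d\,\log(d/\eps)/\eps$ & $d\log(d/\eps)/\eps$\\
Active queries & $d\log d\,\log^2(d/\eps)\log(d\log\log(1/\eps))$ & $d\log(d/\eps)\log(1/\eps)$\\
Average inference dimension & $2^{-\Omega(n^2/(d\log d))}$ & $2^{-\Omega(n^2/d)}$\\
Point location depth & $d\log d\,\log(d\log n)\log^2n$ & $d\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Techniques}

\subsubsection{Volume Doubling}
Sort points $x_1,x_2,\dots$ of one label by their distance from the hidden hyperplane. The idea of studying subset sums of the differences $x_{j+1}-x_j$ is due to KLMZ \cite{KLMZ}, and their argument is the closest predecessor of ours. For bounded integer points, two subset sums coincide, and this yields an inference (see also \cite[Section 3]{KLM}). For real points, a volume packing shows only that two sums are close (see also \cite[Claim 3.8]{KLMgen}). The resulting error must be absorbed by a margin, and the margin must hold for every hypothesis consistent with the queries. This is what HKL's net provides.

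We instead use the convex hull of the subset sums, which is a zonotope. If the zonotope built from $x_1,\dots,x_i$ meets its translate by $x_{i+1}-x_i$, then $x_{i+1}$ is inferred, with no error to absorb. If it does not, the volume doubles. For a random sample the volume can double only $O(d\log(cn))$ times. This way of counting is in the spirit of the elliptical potential argument for linear bandits \cite{APS}.

\subsubsection{Conditioning}
The leave-one-out argument used in \cite{KLMZ,HKL} turns this count into a passive learner. Our active learner repeatedly runs the passive one on the region where it still abstains. This is a standard scheme \cite{CAL,KLMZ}, and our version follows the rejection sampling learner of Hopkins, Kane, Lovett, and Moshkovitz \cite{memory}. It applies directly because conditioning on a set of mass at least $\eps$ only changes $c$ to $c/\eps^2$, and our bounds are logarithmic in $c$.

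\section{Background: Inference}

Fix $h\in H_d$. A finite set $S\subset\R^d$ \emph{infers} a point $x$ if every $h'\in H_d$ that agrees with $h$ on all labels and comparisons within $S$ also agrees with $h$ on the label of $x$ \cite{KLMZ}. Write $U(S)$ for the set of points that $S$ does not infer. A learner that outputs inferred labels and abstains elsewhere is always reliable. Enlarging $S$ can only shrink $U(S)$, and inference is unaffected by an invertible affine change of coordinates.

\begin{definition}
A point $x\in S$ is \emph{essential in $S$} if $S\setminus\{x\}$ does not infer $x$.
\end{definition}

In these terms, the \emph{inference dimension} \cite{KLMZ} of a set is the least $k$ such that, for every $h$, each $k$-element subset has an inessential point. The \emph{average inference dimension} \cite{HKL} is
\[
g(n)=\sup_{h\in H_d}\ \Pr_{S\sim D^n}[\text{every point of $S$ is essential in $S$}].
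\]

Merge sort finds all labels and comparisons on $m$ points with $O(m\log m)$ queries. As Kane, Lovett, and Moran observed, Fredman's algorithm needs fewer.

\begin{fact}[{\cite{Fredman}; see \cite[Theorem 4.3 and Claim 4.4]{KLM}}]\label{fact:sort}
For any $m$ points in $\R^d$ and any hidden $h\in H_d$, all labels and comparisons on these points can be determined with $O(m+d\log m)$ label and comparison queries.
\end{fact}

Indeed, Fredman's algorithm identifies an order from a known family $\Pi$ with $2m+\log|\Pi|$ comparisons, and linear functions induce at most $(2em^2)^d$ orders when ties are broken by index. Another $2m$ queries find the ties and the labels.

\section{RPU Learning with Comparison Queries}

\subsection{Counting Essential Points}

We begin with the geometric observation, which involves no distribution.

\begin{lemma}[Doubling]\label{lem:double}
Let $x_1,\dots,x_m$ have the same label under $h$, with $|h(x_1)|\le\dots\le|h(x_m)|$, and put
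\[
Z_i=\Big\{x_1+\sum_{j<i}\lambda_j(x_{j+1}-x_j)\ :\ 0\le\lambda_j\le1\Big\}.
\]
If $\{x_1,\dots,x_i\}$ does not infer $x_{i+1}$, then $\vol(Z_{i+1})\ge2\vol(Z_i)$.
\end{lemma}

\begin{proof}
The set $Z_{i+1}$ contains both $Z_i$ and the translate $Z_i+(x_{i+1}-x_i)$, so it is enough to show that these are disjoint. Suppose the common label is $+$. Since $x_{i+1}$ is not inferred, some $h'\in H_d$ satisfies
\[
h'(x_{i+1})\le0<h'(x_1)\le\dots\le h'(x_i).
\]
On $Z_i$ the function $h'$ takes the values $h'(x_1)+\sum_{j<i}\lambda_j(h'(x_{j+1})-h'(x_j))$, which lie in $[h'(x_1),h'(x_i)]$. The translation adds $h'(x_{i+1})-h'(x_i)$ to each value. So $h'$ is positive on $Z_i$ and at most $h'(x_{i+1})\le0$ on the translate.

For the label $-$, replace $h$ by $-h$. For the label $0$, some $h'$ vanishes at $x_1,\dots,x_i$ but not at $x_{i+1}$, and it is then zero on $Z_i$ and nonzero on the translate.
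\end{proof}

Anti-concentration will make the initial volume large, and concentration will keep the final volume small. For Theorem~\ref{thm:main} the reader may take $s=d$ and $p=n^{-3}$ below.

\begin{lemma}\label{lem:count}
Let $D$ be $c$-regular, let $s\ge d$ be an integer, and let $0<p\le1$. With probability at least $1-2(n^2p)^s$, a sample $S\sim D^n$ has the following property. For every $h\in H_d$ and every $S'\subseteq S$, the number of points essential in $S'$ is less than
\[
4s+3d\log(4cd^2n/p^2).
\]
\end{lemma}

\begin{proof}
By affine invariance, assume that $D$ itself satisfies the two conditions of Definition~\ref{def:regular}. The sample points are almost surely distinct. Put $R=c_1d/p$ and $t=p/c_2$. A random point has norm greater than $R$ with probability at most $p$. It lies within distance $t$ of the affine hull of $d$ given points with probability at most $p$, because that hull is contained in a hyperplane. By independence and a union bound, except with probability $n^sp^s+n^{d+s}p^s\le2(n^2p)^s$, both of the following hold:
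\begin{enumerate}
\item[(a)] fewer than $s$ points of $S$ have norm greater than $R$;
\item[(b)] for any $d$ points of $S$, fewer than $s$ others lie within distance $t$ of their affine hull.
\end{enumerate}

Assume (a) and (b), and fix $h$, $S'$, and a label. Let $x_1,\dots,x_m$ be the essential points of $S'$ that have this label and norm at most $R$, sorted by increasing $|h|$. There are three labels, so by (a) it suffices to prove
\begin{equation}\label{eq:m}
m\le s+d+d\log(2cd^2n/p^2).
\end{equation}
We may assume $m\ge d+s$. Define $Z_i$ as in Lemma~\ref{lem:double}.

\emph{The initial volume.} Choose $d+1$ points from $x_1,\dots,x_{d+s}$ one at a time, each after the first at distance more than $t$ from the affine hull of those already chosen. This is possible: extend the chosen points to $d$ points of this list, and apply (b) to the remaining $s$. The resulting simplex has volume at least $t^d/d!$. Since $Z_{d+s}$ is convex and contains $x_1,\dots,x_{d+s}$, we get $\vol(Z_{d+s})\ge(t/d)^d$.

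\emph{The final volume.} Each difference $x_{j+1}-x_j$ has length at most $2R$, so $Z_m$ lies in a cube of side $2Rn$.

An essential point is not inferred by its predecessors, so Lemma~\ref{lem:double} applies at every step. Therefore
\[
2^{\,m-d-s}\,(t/d)^d\ \le\ \vol(Z_m)\ \le\ (2Rn)^d.
\]
As $R/t\le cd/p^2$, taking logarithms gives \eqref{eq:m}.
\end{proof}

\subsection{Upper Bounds}

By symmetry, a sample with few essential points infers most of the distribution.

\begin{proposition}\label{prop:cover}
There is an absolute constant $C$ such that, if $D$ is $c$-regular, $h\in H_d$, and $n\ge Cd\log(cd/\eps)/\eps$, then $\E_{S\sim D^n}[D(U(S))]\le\eps$.
\end{proposition}

\begin{proof}
Let $K$ be the number of essential points in $S=\{x_1,\dots,x_n\}$. By Lemma~\ref{lem:count} with $s=d$ and $p=n^{-3}$, we have $K=O(d\log(cn))$ except with probability $2/n$. Since always $K\le n$, it follows that $\E[K]=O(d\log(cn))$. Hence
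\[
\E[D(U(S))]\le\E[D(U(S\setminus\{x_n\}))]=\Pr[x_n\text{ is essential in }S]=\frac{\E[K]}{n}=O\!\left(\frac{d\log(cn)}{n}\right),
\]
which is at most $\eps$ when $C$ is large enough.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Over a $c$-regular distribution $D$, passive and pool-based RPU-learning of $H_d$ with comparisons have complexities
\[
n(\eps,\delta)=O\!\left(\frac{d\log(cd/\eps)\log(1/\delta)}{\eps}\right),
\qquad
q(\eps,\delta)=O\!\left(d\log\frac{cd}{\eps}\,\log\frac1{\eps\delta}\right).
\]
\end{theorem}

\begin{proof}
Both learners output only inferred labels, so both are reliable.

\emph{Passive learning.} By Proposition~\ref{prop:cover} with $\eps/2$ and Markov's inequality, a sample $S$ of size $O(d\log(cd/\eps)/\eps)$ has $D(U(S))\le\eps$ with probability at least $1/2$. The union of $\lceil\log(1/\delta)\rceil$ independent samples fails only if each of them fails, which has probability at most $\delta$.

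\emph{Active learning.} Conditioning $D$ on a set of mass at least $\eps$ multiplies every probability by at most $1/\eps$, so the conditional distribution is $(c/\eps^2)$-regular. By Proposition~\ref{prop:cover}, there is $m=O(d\log(cd/\eps))$ such that $m$ points from any such conditional distribution leave at most half of it uninferred in expectation.

Start with $U_0=\R^d$, and repeat the following for $r=1,\dots,T$, where $T=\lceil\log_{4/3}(1/(\eps\delta))\rceil$.
\begin{enumerate}
\item Draw $\lceil2m/\eps\rceil$ fresh unlabeled points.
\item If fewer than $m$ of them lie in $U_{r-1}$, set $U_r=U_{r-1}$.
\item Otherwise let $S_r$ be the first $m$ that do. Label and sort $S_r$, and set $U_r=U_{r-1}\cap U(S_r)$.
\end{enumerate}
The learner abstains on $U_T$. Every other point is inferred by some $S_r$.

Condition on the history before round $r$, and suppose $D(U_{r-1})>\eps$. The expected number of draws needed to hit $U_{r-1}$ a total of $m$ times is less than $m/\eps$, so by Markov's inequality step 3 is reached with probability at least $1/2$. Given that it is reached, $S_r$ is an i.i.d.\ sample from $D$ conditioned on $U_{r-1}$. The conditional expectation of $D(U_r)$ is therefore at most $\frac34D(U_{r-1})$.

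Let $Y_r=D(U_r)$ if $D(U_r)>\eps$, and $Y_r=0$ otherwise. The sets $U_r$ are nested, so we have shown that $\E[Y_r]\le\frac34\E[Y_{r-1}]$. Thus
\[
\Pr[D(U_T)>\eps]\le\E[Y_T]/\eps\le(3/4)^T/\eps\le\delta.
\]
By Fact~\ref{fact:sort}, a round costs $O(m+d\log m)=O(d\log(cd/\eps))$ queries, which gives the stated total. The pool has $O(Tm/\eps)$ points.
\end{proof}

With merge sort the total is $O(Tm\log m)$ queries. The only other computation is to decide which labels of a point are consistent with the answers on a set $S_r$. Each candidate label gives a linear feasibility problem in the $d+1$ coefficients of $h'$. This version of the active learner therefore runs in polynomial time, as does the passive learner.

\subsection{Average Inference Dimension and Point Location}

A second choice of parameters in Lemma~\ref{lem:count} gives the structural theorem.

\begin{theorem}[Restatement of Theorem~\ref{thm:aid}]
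If $D$ is $c$-regular and $n\ge Cd\log(cd)$ for a large enough absolute constant $C$, then $g(n)\le2^{-\Omega(n^2/d)}$.
\end{theorem}

\begin{proof}
Take $s=\lfloor n/8\rfloor$ and $p=2^{-n/(24d)}$. For large $C$ we have $s\ge d$, $n^2p\le\sqrt p$, and $3d\log(4cd^2n)\le n/4$. The bound in Lemma~\ref{lem:count} is then
\[
4s+3d\log(4cd^2n)+6d\log(1/p)\le\frac n2+\frac n4+\frac n4=n.
\]
So some point is inessential, except with probability $2p^{s/2}=2^{-\Omega(n^2/d)}$.
\end{proof}

For point location we use the same derandomization as HKL, namely \cite[Theorem 1.8]{KLM}. It states that if $\{a_1,\dots,a_n\}\subset\R^d$ has inference dimension at most $k$ with respect to linear functions, then a deterministic tree of label and comparison queries, of depth $O((k+d\log(dk))\log n)$, computes $(\sgn\langle a_i,y\rangle)_{i\le n}$ for every $y\in\R^d$.

\begin{corollary}\label{cor:point}
Let $D$ be $c$-regular, let $n>d$, and draw $a_1,\dots,a_n$ independently from $D$. Point location among the hyperplanes with normals $a_i$ has a deterministic tree of label and comparison queries whose depth, in expectation over the $a_i$, is $O(d\log(cn)\log n)$.
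\end{corollary}

\begin{proof}
By Lemma~\ref{lem:count} with $s=d$ and $p=n^{-3}$, the sample has inference dimension $O(d\log(cn))$ with probability at least $1-2/n$. Restricting from affine to linear functions preserves every inference, so the quoted theorem applies. In the remaining case query all $n$ labels, which adds at most $2$ to the expected depth.
\end{proof}

\section{Further Directions}

For the uniform distribution on a ball, $\Omega(d\log(1/\eps))$ queries are necessary even without reliability \cite{KMT,BL}. For constant $c$ and $\delta$, Theorem~\ref{thm:main} exceeds this by a factor $O(\log(d/\eps))$. The loss arises because each round is charged for the whole range of possible volumes. It would be interesting to know whether one volume potential can be shared across all rounds.

\end{document}
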